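# Testing Pure and Mixed Membership in Collections of Distributions through Rank Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of samples needed to test whether $m$ distributions on $n$ symbols are all equal is well understood. Much less is known about testing whether they fall into $k$ classes, when the tester cannot choose which distribution it samples. We determine this sample complexity for every fixed $k$ and every fixed, sufficiently small distance parameter. With unknown sampling weights it is $\Theta(m^{1/3}n^{2/3}+m^{2/3}n^{1/3}+m^{1-1/(4k-1)})$. With known weights it is $\Theta(m^{1/3}n^{2/3}+m^{1/2}n^{1/2}+m^{1-1/(2k)})$. The tester combines a projection to $k$ dimensions with rank tests on star counts. We also show that testing mixed membership in two classes costs the same as testing independence, while three classes require $(m+n)^{1-o(1)}$ samples.

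## 1 Introduction

Many data sets consist of pairs, such as a resource and a tag, a document and a word, or a customer and a purchase. Each resource has its own distribution over tags. A *pure membership* model says that only $k$ different distributions occur. A *mixed membership* model says that all of them are convex combinations of $k$ distributions. Fitting either model takes a number of samples at least linear in the number of resources. Can the model be checked with fewer, when most resources have never been observed?

Levi, Ron and Rubinfeld [11] introduced a framework for such questions, in which pure membership is called *clusterability*. They considered a query model, where the tester chooses the resource, and a sampling model, where the resource is random. They gave a clusterability tester for the query model. In the sampling model they treated $k=1$, which is independence testing, and Diakonikolas and Kane [7] later found the optimal bounds for that case. To our knowledge, the sampling model has remained open for every $k\ge2$.

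We settle it by adapting an idea of Anandkumar and Sedghi [1], who studied the learning of communities in tagging networks. They project the data of each resource to $k$ dimensions, recognize purity through a rank condition, and work with counts of stars centered at resources. Their test examines one resource at a time and needs many observations of it. We apply rank conditions to star counts pooled over all resources. This lets us certify that nearly all resources are nearly pure without classifying any of them.

### 1.1 Summary of Results

Let $m$ be the number of distributions and $n$ the number of symbols. Define two rates, according to whether the tester knows how often each distribution is sampled.

| | $I(m,n)$ | $J_k(m)$ |
|---|---|---|
| unknown weights | $m^{1/3}n^{2/3}+m^{2/3}n^{1/3}$ | $m^{1-1/(4k-1)}$ |
| known weights | $m^{1/3}n^{2/3}+m^{1/2}n^{1/2}$ | $m^{1-1/(2k)}$ |

Here $I$ is the known optimal rate for $k=1$. We show that the optimal rate for pure membership in $k$ classes is $I+J_k$. There are no logarithmic factors, and the upper bound is polynomial in $k$ and in the inverse distance. For example, two classes on a bounded alphabet need $\Theta(m^{6/7})$ samples with unknown weights and $\Theta(m^{3/4})$ with known weights.

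The two terms pay for different tasks. Stars with two leaves verify that the data have rank $k$ and supply a projection, at cost $I$. Stars with $2k$ leaves verify purity after projection, at cost $J_k$. The projection is the reason that $J_k$ does not involve $n$.

Mixed membership behaves differently. For $k=2$ the optimal rate is $I$, so it can be polynomially easier to test than pure membership. For $k\ge3$ and unknown weights the rate is $(m+n)^{1-o(1)}$, so it can be polynomially harder.

### 1.2 Related Work

Independence testing was studied by Batu et al. [3] and then in [11, 7]. We use the device of Diakonikolas and Kane [7] of splitting frequent elements according to a preliminary sample. Canonne et al. [4] test conditional independence given an *observed* variable, using unbiased polynomial estimators within each bin. The exponent $6/7$ appears there too, because four samples must fall in one bin. In our problem the class is hidden.

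Huang et al. [8] and Jain and Orlitsky [9] learn low-rank probability matrices from a number of samples linear in the dimension. Our rate for pure membership is below that scale whenever $m$ and $n$ have different orders.

Moment matrices have long been used to count the atoms of a mixing measure [12]. Rabani, Schulman and Swamy [14] learn $k$-mixtures by finding a subspace from pairs and then using groups of $2k-1$ observations. Vandermeulen and Scott [17] show that groups of $2k$ are needed to determine such a mixture among all mixtures. In these works the groups are given. Here they occur only by collision, at unknown and unequal rates.

Our lower bounds use sign perturbations [13], moment matching [15, 16], and the hiding of rare elements behind frequent ones [16, 11, 7, 4]. We also borrow an inequality from volume sampling [6] and the barycentric spanners of [2].

## 2 Membership Models for Collections of Distributions

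**Setup:** Let $P$ be a distribution on $[m]\times[n]$, viewed as a matrix. Write $P_{ij}=w_iD_i(j)$, where $w_i$ is the *weight* of row $i$ and $D_i$ is a distribution on $[n]$. Zero rows and columns are allowed and are omitted from sums. The tester receives independent samples from $P$. In the known-weights model it is also given $w$.

We call $P$ *$k$-pure* if there are distributions $Q_1,\dots,Q_k$, called *profiles*, such that every $D_i$ is one of them. We call it *$k$-mixed* if every $D_i$ is in their convex hull, that is, if $P$ has nonnegative rank at most $k$. The distances to these properties are
$$
d^{\rm pure}_k(P)=\min_{Q}\sum_i w_i\min_c\|D_i-Q_c\|_1,\qquad
d^{\rm mix}_k(P)=\min_{Q}\sum_i w_i\min_{D\in\operatorname{conv}(Q)}\|D_i-D\|_1 .
$$
An *$\epsilon$-tester* accepts when the distance is zero and rejects when it exceeds $\epsilon$, each with probability at least $2/3$.

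For matrices, $\|\cdot\|_1$ is the sum of absolute entries. If the rows of $\tilde P$ are nonnegative multiples of $k$ profiles, then rescaling them to the weights $w_i$ gives
$$
d_k^{\rm pure}(P)\le 2\|P-\tilde P\|_1. \tag{1}
$$
The same holds for $d_k^{\rm mix}$ when $\tilde P$ has nonnegative rank at most $k$.

## 3 Proposed Method

**Notation:** Let $\|M\|_\square=\max f^\top Mg$, over vectors $f,g$ with entries in $[-1,1]$. Let $\Pi_j$ be the orthogonal projection onto antisymmetric tensors of order $j$. For symmetric $M$, the $j$th elementary symmetric function of its eigenvalues is $\operatorname{tr}(\Pi_jM^{\otimes j})$. The accuracy parameter is $\gamma=\epsilon/(50k^2)$ unless stated otherwise.

**Star counts:** A *$t$-star* at row $i$ is a list of $t$ independent draws from $D_i$. A *$t$-star sampler* has finitely many slots, each attached to a row. On each call, every slot independently becomes active with its own fixed probability, and each active slot outputs a $t$-star at its row. Calls are independent.

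Let $\omega_i$ be the expected number of stars at row $i$ in one call. The sampler has *parameters* $\kappa\le\beta$ if
$$
\omega_i\le\beta w_i\ \text{ for all } i,\qquad \omega_i\ge\kappa w_i\ \text{ outside a set of rows of weight at most }\gamma. \tag{2}
$$
Rows satisfying the second inequality are *good*. The *quality* of the sampler is $\kappa^2/\beta$. Each threshold below uses the parameters of the sampler called in that step.

**Rank test:** Draw $\operatorname{Poi}(n)$ samples from $P$, and split each column into one more copy than the number of times it was seen. From then on, within this test, send each observed symbol to a uniformly random copy.

Call a 2-star sampler $k+1$ times. Let $\hat H_l(x,y)$ count the stars $(x,y)$ in call $l$. Put $\hat e_0=1$ and
$$
\hat e_j=\operatorname{tr}\big(\Pi_j(\hat H_1\otimes\cdots\otimes\hat H_j)\big),\qquad
\tau_0=100k\beta/n,\qquad \tau_1=10^4(k+1)^2\sqrt{\tau_0}.
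$$
The test *passes* if $\hat e_1\le2\tau_0$ and $\hat e_j\le\tau_1\hat e_{j-1}$ for some $j\in[k+1]$.

**Projection:** Call the 2-star sampler again, without splitting columns, and let $\hat G$ be the $n\times n$ count matrix. A matrix $\tilde G$ *fits* if
$$\|\tilde G-\hat G\|_\square\le\eta:=6\sqrt{\beta n}.$$
Given a fitting matrix of rank $r\le k$, choose $f_1,\dots,f_r\in[-1,1]^n$ to maximize the $r$-dimensional volume spanned by $\tilde Gf_1,\dots,\tilde Gf_r$. Set $f_l=0$ for $r<l\le k$. Symbol $x$ is projected to $F(x)=(f_1(x),\dots,f_k(x))$.

**Purity test on projected stars:** Call a $2k$-star sampler. For $a_1,\dots,a_k\in[-1,1]^k$ define
$$
\hat\Phi(a)=\sum_{\text{stars }(x_1,\dots,x_{2k})}\ \prod_{c=1}^k\big\langle F(x_{2c-1})-a_c,\ F(x_{2c})-a_c\big\rangle .
$$
The test *passes* if $\min_a\hat\Phi(a)\le\tau_2:=100(k+1)^{3k}\sqrt\beta$. This is a multivariate form of testing whether a Hankel moment matrix is singular.

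**Algorithm 1 (TestPure).** Let $s_*=C_0k^5\gamma^{-4}J_k(m)$, where $C_0$ is a large absolute constant.

*Tall case: $m>n$ and $s_*\le m$.*

1. Run the rank test, and reject if it fails.
2. Find a fitting matrix of rank at most $k$, and reject if there is none. Compute $F$.
3. Accept if and only if the purity test passes.

*Wide case: otherwise.* Add zero columns if necessary so that $n\ge m$. Work with $P^\top$, whose weights are unknown. Thus $\hat G$ is $m\times m$.

1. Run the rank test, and reject if it fails.
2. Search over partitions of $[m]$ into at most $k$ parts, and over distributions $R_c$ supported on the respective parts. Accept if and only if, for some choice, a matrix with all columns in $\operatorname{span}\{R_c\}$ fits.

## 4 Analysis of the Testing Algorithm

### 4.1 Assumptions

We take $0<\epsilon\le1$. We assume nothing about the weights, the class sizes or the separation of the profiles. The only requirements concern the samplers, and Lemma 4 shows how to meet them.

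**Requirement for the rank test and the projection:** For a large absolute constant $C_1$, the 2-star sampler satisfies
$$
\kappa^2/\beta\ \ge\ C_1k^7\gamma^{-4}\,n. \tag{3}
$$
When we work with $P^\top$, the roles of $m$ and $n$ are exchanged.

**Requirement for the purity test:** The $2k$-star sampler satisfies
$$
\kappa^2/\beta\ \ge\ 4\cdot10^4(k+1)^{6k}\gamma^{-4k}. \tag{4}
$$

### 4.2 Guarantees

The first two theorems hold in both weight models, with $I$ and $J_k$ as in Section 1.1.

**Theorem 1 (Testing pure membership).** *For all $m,n,k,\epsilon$, there is an $\epsilon$-tester for $k$-purity using $(2k/\epsilon)^{O(1)}\big(I(m,n)+J_k(m)\big)$ samples.*

**Theorem 2 (Matching lower bound).** *Fix $k$ and let $\epsilon\le1/(250k)$. If $m\ge2k$, $n\ge2$ and $m+n$ is sufficiently large, then every $\epsilon$-tester for $k$-purity needs $\Omega_k\big(I(m,n)+J_k(m)\big)$ samples.*

**Remark:** With unknown weights, $k$ classes cost the same order as one class when $n\ge m^{(4k-4)/(4k-1)}$. Below this threshold, the rate does not depend on $n$.

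**Theorem 3 (Testing mixed membership).** *There is an absolute constant $c>0$ such that the following holds. Fix $k$ and $\epsilon\le c/k$. Let $m,n\ge4k$, with $m+n$ sufficiently large.*

*(a) For $k=2$, the sample complexity of $\epsilon$-testing whether $P$ is $k$-mixed is $\Theta(I(m,n))$, in both weight models.*

*(b) For $k\ge3$ and unknown weights, it is $O(m+n)$, and it is $\Omega_\delta\big((m+n)^{1-\delta}\big)$ for every $\delta>0$.*

**Remark:** Lemmas 4 and 8 show that ordinary rank at most $k$ can be tested at rate $I$ for every fixed $k$. The hardness in part (b) therefore comes from nonnegativity.

## 5 Overview of Proof

### 5.1 Analysis of Star Moments

**Lemma 4 (Construction of samplers).** *Let $t\ge2$ and $L\ge1$ be integers, and let $1\le s\le m$. From $s$ expected samples one can construct a $t$-star sampler that uses $Ls$ expected samples per call. With probability at least $0.99$ it has parameters*
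$$
\kappa=\frac{Ls}{e\,t!}\Big(\frac{\gamma s}{400m}\Big)^{t-1},\qquad
\beta=\begin{cases}Ls&\text{for unknown weights,}\\ Ls\,(s/m)^{t-1}&\text{for known weights.}\end{cases}
$$

See Appendix A. The lemmas below are conditional on (2).

Let $z_i=(\langle D_i,f_l\rangle)_{l\le k}$ be the projection of row $i$. The leaves of a star are independent, so
$$
G:=\mathbb E\hat G=\sum_i\omega_iD_iD_i^\top,\qquad
\Phi(a):=\mathbb E\hat\Phi(a)=\sum_i\omega_i\prod_{c=1}^k\|z_i-a_c\|_2^2, \tag{5}
$$
where in each formula $\omega$ belongs to the sampler used. If $P$ is $k$-pure, then $G$ has rank at most $k$ and $\min_a\Phi(a)=0$. Neither fact depends on the unknown numbers $\omega_i$.

The projection and the purity test control only the norm $\|\cdot\|_\square$. Low rank converts this to control in $\ell_1$.

**Lemma 5 (From cut norm to $\ell_1$).** *If $\|M-M_0\|_1\le\delta$ and $M_0$ has rank at most $r$, then $\|M\|_1\le r\|M\|_\square+(r+1)\delta$.*

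**Proof:** Take an Auerbach basis $v_l$ of the row space of $M_0$ in $\ell_1$, and extend its dual functionals by Hahn–Banach. Every row $x$ of $M_0$ then equals $\sum_l\langle x,g_l\rangle v_l$, with $\|v_l\|_1=\|g_l\|_\infty=1$. Hence $\|M_0\|_1\le\sum_l\|M_0g_l\|_1\le r\|M_0\|_\square\le r(\|M\|_\square+\delta)$. $\Box$

### 5.2 Perturbation Analysis

**Lemma 6 (Projection perturbation).** *Under (3), with probability at least $0.99$, the matrix $G$ fits. On this event, every fitting $\tilde G$ and every vector $g$ with $g^\top\tilde Gg=0$ satisfy $\|Pg\|_1\le2\gamma\|g\|_\infty$.*

**Lemma 7 (Purity perturbation).** *Fix $F$. Under (4), the following holds with probability at least $0.99$. If $P$ is $k$-pure, the purity test passes. If it passes, there are points $a_1,\dots,a_k$ and labels $c(i)\in[k]$ such that $\sum_iw_i\|z_i-a_{c(i)}\|_\infty\le3\gamma$.*

See Appendices B.1 and B.2.

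### 5.3 Analysis of Rank Test

**Lemma 8 (Success of the rank test).** *Under (3), the following holds with probability at least $0.97$. If $P$ has rank at most $k$, the rank test passes. If it passes, $P$ is within $2\gamma$ in $\ell_1$ of a matrix of rank at most $k$.*

See Appendix B.3. A class of tiny weight can concentrate on a few columns, which makes it awkward to estimate the second moment in operator norm. The statistic $\hat e_j$ avoids this. Its error is bounded in terms of the lower elementary symmetric functions alone.

Appendix C combines these lemmas to prove the upper bounds.

### 5.4 Analysis of Hard Instances

A distribution with $k$ atoms can match $2k-1$ moments of a continuous distribution. Rows seen fewer than $2k$ times then carry no information about purity. Among $s$ samples, about $m(s/m)^{2k}$ rows of weight about $1/m$ are seen $2k$ times.

With known weights, this number must be at least a constant. With unknown weights, we add about $s$ pure rows of weight about $1/s$. Their counts fluctuate by about $\sqrt s$, and the signal must exceed this. These two conditions give the two values of $J_k$. Appendix D contains the proofs.

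## 6 Conclusion

We determined how the sample complexity of testing pure membership depends on the number of distributions and on the alphabet size, for any fixed number of classes. We also found that testing mixed membership changes character between two and three classes.

Several questions remain. We have not optimized the dependence on $k$ and $\epsilon$, and Theorem 3(b) leaves a subpolynomial gap. Our bounds concern samples only, and we do not claim that a fitting matrix can be found in polynomial time. Finally, we treat exact classes, whereas the query tester of [11] also allows classes of small positive radius.

# Appendix

## A Star Samplers: Proof of Lemma 4

Split row $i$ into $b_i$ copies, and send each later sample from row $i$ to a uniformly random copy. With known weights, take $b_i=1+\lfloor mw_i\rfloor$. With unknown weights, let $b_i-1$ be the number of occurrences of row $i$ in $\operatorname{Poi}(s)$ preliminary samples.

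Put $\lambda_i=sw_i/b_i$. In both cases $\mathbb E\sum_ib_i\le2m$ and $\mathbb E\lambda_i\le1$, where we use (E1) for unknown weights. With known weights, $\lambda_i\le s/m$.

A call consists of $L$ rounds of $\operatorname{Poi}(s)$ samples. There is one slot for each copy and each round. It is active if it receives at least $t$ samples, and it then outputs the first $t$ symbols. By Poisson thinning, the slots are independent. Writing $p_i=\Pr[\operatorname{Poi}(\lambda_i)\ge t]$, we have
$$
\omega_i=Lsw_i\,\frac{p_i}{\lambda_i},\qquad \frac{\min(\lambda_i,1)^t}{e\,t!}\le p_i\le\min(\lambda_i,\lambda_i^t).
$$
The upper bound on $p_i$ gives the stated values of $\beta$.

Let $a=\gamma s/(400m)$. If $a\le\lambda_i\le1/a$, then $p_i/\lambda_i\ge a^{t-1}/(e\,t!)$, so row $i$ is good. The remaining rows have total weight at most
$$
\frac as\sum_ib_i+a\sum_iw_i\lambda_i .
$$
Its expectation is at most $\gamma/200+\gamma/400<\gamma/100$. Markov's inequality completes the proof. $\Box$

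## B Perturbation Analysis

### B.1 Proof of Lemma 6

For sign vectors $f,g$, the quantity $f^\top\hat Gg$ is a sum of independent terms in $[-1,1]$, one for each slot. Its variance is at most $\sum_i\omega_i\le\beta$. Since $\beta\ge\kappa^2/\beta\ge36n$, we have $\eta\le\beta$. By (E2) and a union bound,
$$
\Pr\big[\|\hat G-G\|_\square>\eta\big]\le2\cdot4^ne^{-10n}<0.01 .
$$
Suppose that $G$ and $\tilde G$ both fit and that $g^\top\tilde Gg=0$. Then $g^\top Gg\le2\eta\|g\|_\infty^2$. Cauchy–Schwarz on the good rows gives
$$
\|Pg\|_1=\sum_iw_i|\langle D_i,g\rangle|\le\gamma\|g\|_\infty+\sqrt{g^\top Gg/\kappa}.
$$
Finally, $2\eta/\kappa=12\sqrt{\beta n}/\kappa\le\gamma^2$ by (3). $\Box$

### B.2 Proof of Lemma 7

Set $f_0\equiv1$. Expanding the product writes $\hat\Phi(a)$ as a linear combination of the $(k+1)^{2k}$ statistics
$$
\sum_{\rm stars}\ \prod_{b=1}^{2k}f_{l_b}(x_b),\qquad l_1,\dots,l_{2k}\in\{0,\dots,k\}.
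$$
The coefficients depend on $a$ and have absolute value at most $k^k$. Each statistic has variance at most $\beta$. Therefore
$$\mathbb E\sup_a|\hat\Phi(a)-\Phi(a)|\le(k+1)^{3k}\sqrt\beta,$$
and with probability at least $0.99$ the supremum is at most $\tau_2$. Assume this event.

If $P$ is $k$-pure, then $\min\Phi=0$ and the test passes.

Conversely, if the test passes, then $\Phi(a)\le2\tau_2$ for some $a$. Let $a_{c(i)}$ be nearest to $z_i$ in Euclidean norm. By (5) and (4),
$$
\sum_{i\text{ good}}w_i\|z_i-a_{c(i)}\|_2^{2k}\le2\tau_2/\kappa\le\gamma^{2k}.
$$
By Hölder's inequality, the good rows contribute at most $\gamma$ to $\sum_iw_i\|z_i-a_{c(i)}\|_\infty$. The other rows contribute at most $2\gamma$. $\Box$

### B.3 Analysis of Rank Test: Proof of Lemma 8

Let $n'$ be the number of columns after splitting, and let $D_i'$ be the split version of $D_i$. Since $n'=n+\operatorname{Poi}(n)$, we have $n'\le101n$ with probability at least $0.99$. Put
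$$
H=\sum_i\omega_iD_i'D_i'^\top .
$$
Let $\sigma_1\ge\sigma_2\ge\dots\ge0$ be the eigenvalues of $H$, and let $e_j$ be their elementary symmetric functions, with $e_0=1$.

**The trace.** Suppose $P$ has rank at most $k$, and let $u$ be its column marginal. By Cauchy–Schwarz, the matrix with entries $P_{ij}/\sqrt{w_iu_j}$ has operator norm at most $1$. Its squared Frobenius norm is therefore at most $k$. Taking expectations over the splitting and using (E1),
$$
\mathbb E\,e_1\le\beta\sum_{i,j}\frac{w_iD_i(j)^2}{nu_j}=\frac\beta n\sum_{i,j}\frac{P_{ij}^2}{w_iu_j}\le\frac{k\beta}{n}.
$$
So in this case $e_1\le\tau_0$ with probability at least $0.99$.

**Concentration.** Now let $P$ be arbitrary, and fix the splitting. Write $\hat H_l=H+E_l$. The matrices $E_l$ are independent and centered. Since slots are independent, every matrix $A$ satisfies
$$
\mathbb E\langle A,E_l\rangle^2\le\sum_{x,y}H_{xy}A_{xy}^2 .
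$$
That is, the covariance of $E_l$ is at most $\operatorname{Diag}(\operatorname{vec}H)$ in the semidefinite order. Tensor products of positive semidefinite matrices respect this order. Hence, for every symmetric matrix $X$ acting on tensors of order $l$,
$$
\mathbb E\langle X,E_1\otimes\cdots\otimes E_l\rangle^2\le\langle H^{\otimes l},X*X\rangle\le e_1^{\,l}\,\|X\|_{\rm op}^2, \tag{6}
$$
where $*$ is the entrywise product. For the last inequality, $H^{\otimes l}$ is positive semidefinite with trace $e_1^l$. The symmetric nonnegative matrix $X*X$ has row sums, and hence operator norm, at most $\|X\|_{\rm op}^2$.

Expand $\hat e_j$ multilinearly. The projection $\Pi_j$ commutes with permutations of the factors. So each of the $\binom jl$ terms with $l$ noise factors has the same law as $\langle X,E_1\otimes\cdots\otimes E_l\rangle$, where $X$ is the symmetric matrix defined by
$$
\langle X,Y\rangle=\operatorname{tr}\big(\Pi_j(Y\otimes H^{\otimes(j-l)})\big).
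$$
We have $0\preceq\Pi_j\preceq \mathrm{Id}\otimes\Pi_{j-l}$. Taking $Y=vv^\top$ for a unit vector $v$ gives $0\le v^\top Xv\le e_{j-l}$. By (6),
$$
\mathbb E|\hat e_j-e_j|\le\sum_{l=1}^j\binom jl e_1^{l/2}e_{j-l}.
$$
Set $\rho=100(k+1)^2\sqrt{e_1}$. By Markov's inequality and a union bound, with probability at least $0.99$,
$$
|\hat e_j-e_j|\le\sum_{l=1}^j\rho^le_{j-l}\qquad\text{for all }j\in[k+1]. \tag{7}
$$
Assume all the events above.

**The thresholds.** By (3), $\sqrt{\tau_0}\ge200(k+1)^2$. Thus (7) with $j=1$ shows that $e_1\le\tau_0$ implies $\hat e_1\le2\tau_0$, and that $e_1>4\tau_0$ implies $\hat e_1>2\tau_0$. For both claims of the lemma we may therefore assume $e_1\le4\tau_0$. Then $\rho\le\tau_1/50$.

Call an index $l$ *large* if $e_l\ge(\tau_1/4)e_{l-1}$. If $1,\dots,j-1$ are all large, summing a geometric series in (7) gives
$$
|\hat e_j-e_j|\le2\rho\,e_{j-1}\le(\tau_1/25)\,e_{j-1}. \tag{8}
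$$
If $j$ is large too, it follows that $0.8e_j\le\hat e_j\le1.2e_j$.

Suppose $P$ has rank at most $k$. Then $e_{k+1}=0$, so there is a first index $j\le k+1$ that is not large. By (8), $\hat e_j\le0.29\tau_1e_{j-1}$, while $\hat e_{j-1}\ge0.8e_{j-1}$. The test passes.

Conversely, suppose the test passes. If $e_j\ge2\tau_1e_{j-1}$ held for all $j\in[k+1]$, we would have $\hat e_j\ge1.6\tau_1e_{j-1}>\tau_1\hat e_{j-1}$ for all such $j$, a contradiction. So $e_j<2\tau_1e_{j-1}$ for some $j\le k+1$. As in [6],
$$
je_j=\sum_{|S|=j-1}\Big(\prod_{l\in S}\sigma_l\Big)\sum_{l\notin S}\sigma_l\ \ge\ e_{j-1}\sum_{l\ge j}\sigma_l .
$$
Let $V$ project onto the top $j-1\le k$ eigenvectors of $H$. Then
$$
\sum_i\omega_i\|D_i'-VD_i'\|_2^2=\sum_{l\ge j}\sigma_l\le2(k+1)\tau_1 .
$$
Replace each good row of the split matrix by $w_iVD_i'$, and each other row by zero. The result has rank at most $k$. By Cauchy–Schwarz, its $\ell_1$ error is at most
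$$
\gamma+\sqrt{2(k+1)\tau_1n'/\kappa}\le2\gamma,
$$
where we used $\tau_1n=10^5(k+1)^2\sqrt{k\beta n}$ and (3). Merging the copies of each column increases neither the rank nor the error. $\Box$

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 1

**Number of samples.** Suppose $m\ge n$. Apply Lemma 4 with $t=2$, taking $s=m^{2/3}n^{1/3}$ for unknown weights and $s=\sqrt{mn}$ for known weights. In both cases the quality is $\Omega(L\gamma^2n)$, so $L=O(k^7\gamma^{-6})$ gives (3).

For $t=2k$, take $L=1$ and $s=s_*=BJ_k(m)$, where $B=C_0k^5\gamma^{-4}$. In both weight models the quality is at least
$$
\frac{B^{2k}(\gamma/400)^{4k}}{e^2(2k)^{4k}},
$$
which gives (4) for large $C_0$. Thus the tall case has the claimed expected cost.

In the wide case we apply the first calculation to $P^\top$, with unknown weights. If $n\ge m$, the cost is $(2k/\epsilon)^{O(1)}m^{1/3}n^{2/3}$. If columns were added, the cost is $(2k/\epsilon)^{O(1)}m$, and this happens only when $m<s_*$.

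We stop the algorithm if it uses ten times its expected number of samples. This event and the failures in Lemmas 4, 6, 7 and 8 have total probability below $1/3$. Assume that none occurs.

**Pure collections are accepted.** In the tall case this follows from Lemmas 6, 7 and 8, since $G$ has rank at most $k$. In the wide case, take the true partition and let $R_c$ be proportional to $w$ on class $c$. Every column of $P$ lies in $\operatorname{span}\{R_c\}$. So does every column of the matrix $G$ formed from $P^\top$, and this matrix fits.

**Accepted collections are nearly pure.** Consider a partition of the rows with indicator vectors $\mathbf 1_c$, and distributions $R_c$ supported on its parts. Put
$$N=\mathrm{Id}-\sum_cR_c\mathbf 1_c^\top .$$
Then $NR_c=0$ and $\|Nv\|_1\le2\|v\|_1$ for all $v$. The rows of $P-NP$ are nonnegative multiples of at most $k$ profiles. Since the rank test passed, $NP$ is within $4\gamma$ of a matrix of rank at most $k$. By (1) and Lemma 5,
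$$
d_k^{\rm pure}(P)\le2k\|NP\|_\square+8(k+1)\gamma . \tag{9}
$$

In the wide case, use the partition and distributions found by the algorithm. For $f\in[-1,1]^m$, the vector $g=N^\top f$ is orthogonal to every $R_c$, so $g^\top\tilde G=0$. Also $\|g\|_\infty\le2$. Lemma 6 for $P^\top$ gives $\|P^\top g\|_1\le4\gamma$. Hence $\|NP\|_\square\le4\gamma$.

In the tall case, use the labels from Lemma 7, with $R_c$ proportional to $w$ on each part. For each $l$, the matrix $N$ annihilates the vector $(w_i\,a_{c(i)}(l))_i$. This vector is within $3\gamma$ of $Pf_l$ in $\ell_1$, so $\|NPf_l\|_1\le6\gamma$.

Now take $f\in[-1,1]^n$. By maximality of the volume and Cramer's rule, $f=\sum_l\alpha_lf_l+g$ with $|\alpha_l|\le1$ and $\tilde Gg=0$. In particular $\|g\|_\infty\le k+1$. Lemma 6 gives
$$
\|NPf\|_1\le6k\gamma+4(k+1)\gamma\le14k\gamma .
$$
In both cases, (9) gives $d_k^{\rm pure}(P)\le44k^2\gamma<\epsilon$. $\Box$

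### C.2 Upper Bounds in Theorem 3

Here the rank test is run on $P$ if $m\ge n$, and on $P^\top$ otherwise. As above, it costs $O(I(m,n))$ samples for fixed $k$ and $\gamma$.

**Part (a).** Take $\gamma=\epsilon^2/200$, and accept if and only if the rank test passes. A 2-mixed matrix has rank at most two, so it is accepted.

Conversely, suppose $\|P-M\|_1\le\delta:=2\gamma$, where $M$ has rank at most two. Write its rows as $w_iM_i$. The rows with $\|D_i-M_i\|_1>\sqrt\delta$ have weight at most $\sqrt\delta$. For each other row, normalize $M_i$ to have sum one. The result is within $4\sqrt\delta$ of $D_i$.

These normalized vectors lie on a line. Let $a$ and $b$ index the two extreme ones. Each of the corresponding $D_i$ is then within $8\sqrt\delta$ of $\operatorname{conv}(D_a,D_b)$. Hence $d_2^{\rm mix}(P)\le10\sqrt\delta=\epsilon$.

**Part (b).** Run the rank test, and form the empirical distribution $\hat P$ of $O((m+n)/\gamma^2)$ samples. By (E2) and a union bound over sign vectors, $\|\hat P-P\|_\square\le\gamma$ with probability at least $0.99$. Accept if the rank test passes and some $k$-mixed $\tilde P$ has $\|\tilde P-\hat P\|_\square\le\gamma$.

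A $k$-mixed $P$ is accepted. If $P$ is accepted, then $P-\tilde P$ is within $2\gamma$ of a matrix of rank at most $2k$. Lemma 5 gives $\|P-\tilde P\|_1\le10k\gamma$, and (1) gives $d_k^{\rm mix}(P)<\epsilon$. $\Box$

## D Proofs of the Lower Bounds

We construct two priors on nonnegative matrices $\Lambda$, and observe independent counts $\operatorname{Poi}(\Lambda_{ij})$. This is the same as observing $\operatorname{Poi}(\|\Lambda\|_1)$ samples from $P=\Lambda/\|\Lambda\|_1$. Suppose the following hold for a sufficiently large $s$.

- With probability at least $0.95$ under the first prior, $\|\Lambda\|_1\ge s/2$ and $P$ has the property.
- With probability at least $0.95$ under the second, $\|\Lambda\|_1\ge s/2$ and $P$ has distance more than $\epsilon$.
- The two laws of the counts are within $0.1$ in total variation.

Then no tester uses at most $s/4$ samples. Indeed, given $\|\Lambda\|_1\ge s/2$, that many samples are available with probability at least $0.99$. The acceptance probabilities would therefore differ by at least $1/3-0.12>0.1$. If all row sums of $\Lambda$ are always equal, the bound also holds for known weights.

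### D.1 Adding Classes

**Lemma 9.** *From samples of an $m\times n$ matrix $P$ one can simulate samples of an $(r+1)m\times(n+r)$ matrix $P'$ with the following properties. For either pure or mixed membership, $d_k(P)=0$ implies $d_{k+r}(P')=0$, and always $d_{k+r}(P')\ge d_k(P)/(3r+3)$. The weights of $P'$ are determined by those of $P$.*

**Proof:** Take $r+1$ groups of rows, each with weights $w_i/(r+1)$. Group $0$ has the distributions $D_i$. Every row of group $g\ge1$ is the point mass at a new symbol $g$. Only the distance bound needs proof.

Since $d_k(P)\le2$, we may assume $d_{k+r}(P')<1/(r+1)$. Then, in an optimal fit, each new symbol has mass above $1/2$ in some profile. This singles out $r$ distinct profiles.

If the approximation of an old row puts weight $\pi$ on these profiles, its error is at least $\pi$. Move that weight to one of the other $k$ profiles. This at most triples the error. Finally, map all new symbols to one old symbol, which does not increase the error. $\Box$

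### D.2 The Term $J_k$

Let $\mu$ be uniform on $[1/4,3/4]$. Let $\nu$ be its $k$-point Gauss quadrature, a probability measure on this interval with the same moments up to degree $2k-1$.

Let $b=s/m\le1/2$. Take $\alpha=0$ for known weights and $\alpha=b$ for unknown weights. Use two columns, and generate the $m$ rows independently.

- With probability $\alpha$, the row is *heavy*. It equals $(\theta,1-\theta)$ with $\theta\sim\nu$.
- Otherwise it is *light*. It equals $b(\theta,1-\theta)$, with $\theta\sim\nu$ under the first prior and $\theta\sim\mu$ under the second.

**Distance.** The first prior is always $k$-pure. For large $s$, with high probability, $s/2\le\|\Lambda\|_1\le3s$ and at least $m/3$ rows are light.

The points within $1/(8k)$ of any $k$ given numbers have $\mu$-measure at most $1/2$. By the Glivenko–Cantelli theorem, under the second prior and with high probability, at least a third of the light rows have $\theta$ outside each such set. Hence
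$$
d_k^{\rm pure}(P)\ge\frac m9\cdot\frac b{3s}\cdot\frac1{8k}=\frac1{216k}.
$$

**Indistinguishability.** Given that a row receives $t$ samples, the probability of each outcome is a polynomial of degree $t$ in $\theta$. So the two laws of a row agree on all outcomes with $t<2k$.

If $\alpha=0$, the total variation distance is therefore at most $m\Pr[\operatorname{Poi}(b)\ge2k]\le mb^{2k}$. This is below $0.1$ when $s$ is a small constant times $m^{1-1/(2k)}$.

If $\alpha=b$, the heavy rows give each outcome with $t$ samples probability at least $b\,e^{-1}4^{-t}/t!$. The squared differences between the two laws, summed over these outcomes, are at most $2(b^t/t!)^2$. So the $\chi^2$ divergence for one row is at most
$$
\frac{2e}b\sum_{t\ge2k}\frac{(4b^2)^t}{t!}\le2e^5b^{4k-1}.
$$
By (E3), the total variation distance is below $0.1$ when $s$ is a small constant times $m^{1-1/(4k-1)}$.

### D.3 The Term $I$

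For $k=1$ these bounds are due to [11, 7]. We include a version of the construction in which the row weights are exactly equal.

Take $h\ge2$ rows and $N$ pairs of columns, and let $b=s/N$. Each pair is independently heavy with probability $\alpha$, and then all its entries equal $1/h$. Otherwise it is light, and its two entries in row $i$ are $b(1\pm\xi_i)/h$. Under the first prior $\xi=0$. Under the second, the $\xi_i$ are independent uniform signs, drawn afresh for each pair. We take either $\alpha=0$ or $\alpha=b\le1/2$.

**Distance.** All row sums are equal, and the first prior is 1-pure. For large $N$ and $s$, with high probability, $s\le\|\Lambda\|_1\le5s$ and at least $N/3$ pairs are light.

Match the rows into at least $h/3$ disjoint couples. Under the second prior, with high probability, the signs disagree for at least a third of the combinations of a couple and a light pair. Each disagreement adds $4b/h$ to the distance between the two rows of $\Lambda$. By the triangle inequality,
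$$d_1^{\rm pure}(P)\ge\frac{4s/27}{5s}>\frac1{40}.$$
By (1), also $d_1^{\rm pure}(P^\top)>1/80$.

**Indistinguishability.** If $\alpha=0$, then (E4) gives
$$
1+\chi^2=\cosh(2b/h)^{hN}\le\exp\big(2s^2/(hN)\big).
$$
So $\Omega(\sqrt{hN})$ samples are needed.

If $\alpha=b$, bound the first law of a pair from below by $b$ times the heavy law. By (E4), the $\chi^2$ divergence for one pair is at most
$$
b^{-1}e^{2(1-b)^2}\big(\cosh(2b^2/h)^h-1\big)\le20b^3/h .
$$
Summed over pairs, this is $20s^3/(N^2h)$. So $\Omega(h^{1/3}N^{2/3})$ samples are needed when $h=O(N)$. With unknown weights, the same bound applies to the transpose.

**Proof of Theorem 2.** Zero rows and columns may be added freely. If $n\ge m$, use the construction with $\alpha=b$, $h=\lfloor m/k\rfloor$ and $N=\lfloor(n-k+1)/2\rfloor$. If $m\ge n$ and $n$ is large, use $\alpha=0$ with the same $h$ and $N$ for known weights. For unknown weights, use the transpose with $\alpha=b$, $h=n-k+1$ and $N=\lfloor m/(2k)\rfloor$.

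Lemma 9 with $r=k-1$ then gives the bound $\Omega_k(I)$, at distance more than $1/(240k)$. Section D.2 gives $\Omega_k(J_k)$ whenever $m$ is large. If $m$ is bounded in terms of $k$, then $J_k=O_k(I)$. If $n$ is bounded in terms of $k$, then $I=O_k(J_k)$. This covers all cases. $\Box$

### D.4 Lower Bounds in Theorem 3

Part (a) follows from Theorem 2 with $k=1$ and Lemma 9 with $r=1$. For part (b), Lemma 9 reduces the problem to $k=3$.

Let $v_1,\dots,v_4$ be the rows of
$$
V=\frac12\begin{pmatrix}1&0&1&0\\1&0&0&1\\0&1&1&0\\0&1&0&1\end{pmatrix}.
$$
This is the standard example with rank three and nonnegative rank four [5]. Indeed, a nonnegative rank-one summand covers at most two of its eight positive entries. The matrices of nonnegative rank at most three form a closed set, so $V$ has some $\ell_1$ distance $\delta_0>0$ from them.

Let $v_0$ be the average of the $v_l$. In their three-dimensional span, choose a ball $B$ around $v_0$. Take it small enough to lie in a cone generated by three nonnegative vectors, and to have all coordinate sums in $[1/2,2]$. Let $U$ be the uniform measure on $B$.

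**Matching moments.** Fix an integer $L\ge2$. For small $b>0$, we seek a probability measure $U'$ on $B$ such that
$$
\mu_0=b\,U'+(1-b)\,\delta_{bv_0}\qquad\text{and}\qquad\mu_1=b\,U+\frac{1-b}4\sum_{l=1}^4\delta_{bv_l}
$$
have the same moments up to degree $L$. This prescribes the moments of $U'-U$. They are zero in degrees $0$ and $1$, and $O_L(b)$ in degrees $2,\dots,L$.

The monomials of degree at most $L$ in three coordinates on the span have an invertible Gram matrix under $U$. So we can take $dU'=(1+p)\,dU$ for a polynomial $p$ with $\sup_B|p|=O_L(b)$. Fix $b=b(L)<1/10$ so that this density is positive.

Under the two priors, the $m$ rows of $\Lambda$ are independent draws from $\mu_0$ and $\mu_1$ respectively, multiplied by a number $\lambda\le1$.

**Distance.** The first prior is always 3-mixed. For large $m$, with high probability, $m\lambda b\le\|\Lambda\|_1\le4m\lambda b$. Under the second prior, with high probability, each row $\lambda bv_l$ occurs at least $\lceil m/5\rceil$ times.

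Keep exactly that many rows of each of the four kinds, sum the rows within each kind, and discard the others. This operation increases neither $\ell_1$ distances nor nonnegative rank, and it produces $\lceil m/5\rceil\lambda b\,V$. Hence $P$ has distance at least $\delta_0/20$ from all matrices of nonnegative rank at most three. This constant does not depend on $L$.

**Indistinguishability.** A row receives more than $L$ samples with probability $O_L(\lambda^{L+1})$. For every other outcome, expand its probability in powers of $\lambda$. The coefficients up to order $L$ are linear combinations of moments of degree at most $L$, so they agree under the two priors. The total variation distance is therefore $O_L(m\lambda^{L+1})$.

Take $\lambda$ to be a small constant, depending on $L$, times $m^{-1/(L+1)}$. This shows that $\Omega_L(m^{1-1/(L+1)})$ samples are needed. Transposing gives the same bound in $n$, and $L$ is arbitrary. $\Box$

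## E Standard Probability Bounds

**(E1)** If $Z\sim\operatorname{Poi}(\lambda)$, then $\mathbb E[1/(1+Z)]=(1-e^{-\lambda})/\lambda\le1/\lambda$.

**(E2)** (Bernstein) If $Z$ is a sum of independent variables in $[-1,1]$ and has variance at most $v$, then
$$\Pr[|Z-\mathbb EZ|>x]\le2\exp\big(-x^2/(2v+4x/3)\big).$$

**(E3)** Total variation distance is at most $\frac12\sqrt{\chi^2}$, and $1+\chi^2$ is multiplicative over independent coordinates.

**(E4)** If $p_\lambda$ is the Poisson mass function, then
$$\sum_x\frac{p_\lambda(x)\,p_{\lambda'}(x)}{p_a(x)}=\exp\Big(\frac{(\lambda-a)(\lambda'-a)}a\Big).$$
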